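# Non-commutative geometric optimization has no $l_p$-norm or semidefinite approximations of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric optimization is a limit of $l_p$-norm optimization problems of fixed size, and it has an exact formulation using the relative entropy. We show that both facts fail for its basic non-commutative counterpart, the operator scaling problem of order $n\ge3$. Our results concern conic problems into which the data enter linearly. Every such problem with semidefinite and operator relative entropy constraints, whatever its size, misses the optimal value by a factor of at least $\kappa^{1/(96n^2)}$ on some data of condition number at most $\kappa$, for all sufficiently large $\kappa$. Moreover, no sequence of such problems of bounded size with semidefinite, exponential and $l_p$-norm constraints converges pointwise to the optimal value, even when the exponents vary freely. An exact semidefinite formulation exists for $n=2$.

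**Keywords.** geometric optimization, operator scaling, $l_p$-norm optimization, semidefinite optimization, approximation.

**Contents**

1. Introduction
2. Formulating non-commutative geometric optimization
3. Deriving lower bounds
4. Concluding remarks

## 1 Introduction

The problem studied in this article has as its data a real positive definite matrix $C$ of order $n^2$. Its variables are two real symmetric matrices of order $n$:

$$\operatorname{val}(C)=\inf\ \langle C,A\otimes B\rangle\quad\text{s.t.}\quad A,B\succ0,\ \ \det A=\det B=1.\tag{NG}$$

This is the operator scaling problem. The quantity $(\operatorname{val}(C)/n)^n$ is Gurvits's capacity of the completely positive map with Choi matrix $C$ [Gur04]. It is a central example of non-commutative optimization [BFG+19], and can be approximated in polynomial time using geodesic convexity [AGL+18]. The function val is semialgebraic, positively homogeneous and concave in the ordinary sense.

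When $C$ is diagonal, Hadamard's inequality allows $A$ and $B$ to be taken diagonal. Then (NG) becomes the geometric optimization problem [DPZ67]

$$\inf\ \sum_{i,j}C_{ij}\,\omega_{ij}\quad\text{s.t.}\quad \omega_{ij}\ge e^{y_i+y'_j},\ \ \sum_i y_i=\sum_j y'_j=0.\tag{G}$$

Glineur [Gli00] approximates geometric optimization by replacing $e^x$ with $|1+x/\alpha|^\alpha$. Applied to (G), this substitution gives $l_p$-norm problems whose size does not depend on $\alpha$ and whose values converge to that of (G). Problem (G) even has an exact second-order cone formulation, with one constraint $\prod_i\omega_{i\pi(i)}\ge1$ for each permutation $\pi$ (see [BN01, Ave19]).

We ask whether (NG) can be brought back to structured convex optimization in a similar way. A *formulation* is a function of $C\succ0$ given in one of the two forms

$$f(C)=\inf\ \langle C,\omega(z)\rangle\quad\text{s.t.}\quad G_j(z)\in\mathcal K_j\ \ \forall j,\tag{PF}$$

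$$f(C)=\sup\ y\quad\text{s.t.}\quad G_j(C,y,z)\in\mathcal K_j\ \ \forall j.\tag{DF}$$

Here the $\mathcal K_j$ are finitely many closed convex cones. The maps are affine in (PF) and linear in (DF), with arbitrary real coefficients. A problem of the second kind with constant terms, meant for $\operatorname{tr}C=1$, is made linear by multiplying these terms by $\operatorname{tr}C$.

The *size* of a formulation is its number of variables plus the total dimension of its cones. Its *ratio* $\rho_f(\kappa)\in[1,+\infty]$ is the least $\rho$ such that

$$\operatorname{val}(C)/\rho\le f(C)\le\rho\operatorname{val}(C)$$

for all $C\succ0$ of condition number at most $\kappa$. The trivial formulation $f(C)=\operatorname{tr}C$ has $\rho_f(\kappa)\le\kappa$.

A natural tool for modelling (NG) is the operator relative entropy cone

$$\mathcal E_k=\operatorname{cl}\big\{(X,Y,Z):X,Y\succ0,\ Z\succeq-X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\big\},$$

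where the matrices are symmetric of order $k$. It is convex, it is the exponential cone when $k=1$, and it can express the matrix logarithm and the quantum relative entropy [FSP19].

**Theorem 1.1** *Let $n\ge3$ and let $f$ be a formulation whose cones are positive semidefinite cones and cones $\mathcal E_k$, of any orders. Then*
$$\rho_f(\kappa)\ge\kappa^{1/(96n^2)}\quad\text{for all sufficiently large }\kappa.$$

The exponent does not depend on the formulation, although the threshold does.

Our second result allows very general cones of small dimension. Let $\mathcal C$ be a family of closed convex cones in spaces of dimension at most $n$, definable as a family in an o-minimal expansion of the real exponential field. By Wilkie's theorem [Wil96], the exponential cone and all three-dimensional power cones form such a family. These cones express all geometric constraints and all $l_p$-norm constraints with real exponents.

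**Theorem 1.2** *Let $n\ge3$ and let $\mathcal C$ be as above.*

*(a) Fix $s$, and consider the formulations of size at most $s$ whose cones are positive semidefinite cones or members of $\mathcal C$. The infimum of $\rho_f(\kappa)$ over these formulations tends to $+\infty$ with $\kappa$. In particular, no sequence of them converges pointwise to* val.

*(b) Every single formulation whose cones are positive semidefinite cones, cones $\mathcal E_k$ or members of $\mathcal C$ satisfies $\rho_f(\kappa)\to+\infty$.*

Scheiderer [Sch18] found the first convex semialgebraic sets without an exact semidefinite representation, and Fawzi [Faw21] showed that sets of separable states are among them. Here the function comes from a problem solvable in polynomial time, transcendental cones are allowed, and every constant factor is excluded.

Three ideas in our proof are borrowed. We factor a slack function as in [GPT13], expand the factors at a generic point as in [Sch18], and use the obstruction behind Motzkin's polynomial [Mot67]. The new observation is that (NG) contains the arithmetic-geometric mean inequality inside an orbit of unipotent matrices. A formulation of (G) certifies this inequality with logarithms or roots. Along a unipotent orbit, the functions that a formulation provides are asymptotically polynomials.

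Section 2 treats the case $n=2$ and uses duality to decompose the slack of a formulation. Section 3 estimates the terms of this decomposition and proves both theorems. Section 4 discusses their limits.

## 2 Formulating non-commutative geometric optimization

### 2.1 The case of order two

The following formulation shows that the assumption $n\ge3$ is necessary. It is closely related to known formulas for two qubits [Uhl00]. Let $J=J_0\otimes J_0$, where $J_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Proposition 2.1** *For $n=2$, we have $\operatorname{val}(C)=\inf\{\langle C,\Omega\rangle:\Omega\succeq J,\ \Omega\succeq-J\}$.*

*Proof.* The symmetric involution $J$ has signature $(2,2)$, so the symmetric matrices anticommuting with it form a space of dimension four. They are the matrices $a\otimes I+I\otimes b$ with $a,b$ symmetric and traceless. Taking exponentials, the matrices $A\otimes B$ of (NG) are exactly the $\Omega\succ0$ with $J\Omega^{-1}J=\Omega$. These satisfy $\Omega\succeq\pm J$.

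Conversely, let $\Omega\succeq\pm J$. Then $\Omega\succ0$, and $S=\Omega^{-1/2}J\Omega^{-1/2}$ is an invertible contraction. The matrix $\Omega_0=\Omega^{1/2}|S|\Omega^{1/2}$ satisfies $\Omega_0\preceq\Omega$ and $J\Omega_0^{-1}J=\Omega_0$. ∎

### 2.2 A quadratic approximation of the dual entropy cone

By simultaneous diagonalization of $X$ and $Y$, the cone $\mathcal E_k$ is generated by

$$(vv^T,\lambda vv^T,-\log\lambda\;vv^T)\ \ (\lambda>0),\qquad(0,vv^T,0),\qquad(0,0,vv^T).\tag{2.1}$$

No closure is needed, because the generators of unit norm form a compact set on which $\operatorname{tr}(X+Y+Z)>0$. We identify a dual vector $(P,Q,V)$ with the function

$$M(\lambda)=P+\lambda Q-(\log\lambda)V.$$

Then $M\in\mathcal E_k^*$ if and only if $M(\lambda)\succeq0$ for all $\lambda>0$, and this implies $Q,V\succeq0$.

**Lemma 2.2** *Let $M\in\mathcal E_k^*$ and $\lambda_0>0$. There are $2k\times k$ matrices $F_0,F_1$ such that $H(\lambda)=(F_0+\lambda F_1)^T(F_0+\lambda F_1)$ satisfies*
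$$r^{-1}H(\lambda)\preceq M(\lambda)\preceq rH(\lambda)\quad\forall\lambda>0,\qquad\text{where } r=\max(\lambda/\lambda_0,\lambda_0/\lambda).$$

*Proof.* Rescaling $\lambda$, we may take $\lambda_0=1$. Writing $H$ through a positive semidefinite Gram matrix of order $2k$ shows that the functions $M$ with the stated property form a convex cone $\mathcal P\subseteq\mathcal E_k^*$. It is closed, since a bound on $M$ bounds $H$ at three points, and hence bounds $F_0$ and $F_1$. It is therefore enough to prove $\mathcal P^*\subseteq\mathcal E_k$.

The cone $\mathcal P$ contains $P$ and $\lambda Q$ for $P,Q\succeq0$. Put $\delta=\lambda-1$. For $V\succeq0$ and any continuous family of square matrices $B_s$, consider

$$\int_0^1\frac{s\,\big(\delta I-(1+s\delta)B_s\big)^TV\big(\delta I-(1+s\delta)B_s\big)}{1+s\delta}\,ds.\tag{2.2}$$

This equals $(\delta-\log\lambda)V$ plus an affine function of $\lambda$. It belongs to $\mathcal P$, because the denominator lies between $1$ and $\lambda$, and deleting it gives a suitable $H$.

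Let $(X,Y,Z)\in\mathcal P^*$. Then $X,Y\succeq0$, and adding a small multiple of $(I,I,0)$ lets us assume $X,Y\succ0$. Put $E=Y-X$ and $B_s=E(X+sE)^{-1}$. Pairing with (2.2) gives

$$0\le\Big\langle V,\ Z+E-\int_0^1sE(X+sE)^{-1}E\,ds\Big\rangle=\big\langle V,\ Z+X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\big\rangle.$$

Since $V\succeq0$ is arbitrary, $(X,Y,Z)\in\mathcal E_k$. ∎

### 2.3 Duality for a formulation

From now on, *definable* refers to the o-minimal structure attached to $\mathcal C$, or to the real exponential field if $\mathcal C$ is not used. Real parameters are allowed. We use two standard facts [Dri98]. A definable family of nonempty sets has a definable selection. Finitely many definable sets and functions admit a cell decomposition that is compatible with the sets and makes the functions $C^d$ on each cell, for any prescribed $d$.

Let $f$ be a formulation with the cones of Theorem 1.2(b), finite and positive for all $C\succ0$. Define

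$$\mathcal A=\{\Omega\succ0:f(C)\le\langle C,\Omega\rangle\ \forall C\succ0\},\qquad\mathcal B=\{(C,\beta):C\succ0,\ 0\le\beta\le f(C)\}.$$

A function of two arguments has *rank* at most $r$ if it is a sum of $r$ products of functions of one argument.

**Lemma 2.3** *On $\mathcal A\times\mathcal B$, the function $2\langle C,\Omega\rangle-\beta$ is a finite sum of nonnegative definable terms of the following types.*

- **(S)** *$\operatorname{tr}(XY)$, where $X\succeq0$ depends on one argument and $Y\succeq0$ on the other.*
- **(E)** *$v^TM(\lambda)v$, where $(\lambda,v)$ depends on one argument and $M\in\mathcal E_k^*$ on the other, and $\|M\|$ grows at most linearly with its argument.*
- **(C)** *A function of rank at most $n$.*

*All the factors are definable. Types (E) and (C) occur only if cones $\mathcal E_k$ and cones from $\mathcal C$, respectively, are used. In the absence of cones $\mathcal E_k$, the decomposition can be chosen definably over a definable family of formulations of bounded size.*

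*Proof.* In (DF), we first add the constraint $C\succeq0$.

*Strict feasibility.* Suppose that no feasible point satisfies a given constraint $G\in\mathcal E_k$ strictly. By separation, some nonzero $M=(P,Q,V)\in\mathcal E_k^*$ is orthogonal to all feasible values of $G$. Let $N=\ker P\cap\ker Q\cap\ker V\ne\mathbb R^k$.

The pencil $P+\lambda Q+\tau V$ is positive semidefinite on the open set $\tau>-\log\lambda$, so its kernel there is $N$. Its determinant on $N^\perp$ is thus a nonzero polynomial in $(\lambda,\tau)$. This polynomial has finitely many zeros on the transcendental, analytic and definable curve $\tau=-\log\lambda$. Hence $\ker M(\lambda)=N$ with finitely many exceptions.

By (2.1), the face exposed by $M$ is the sum of a copy of $\mathcal E_{\dim N}$ and finitely many copies of positive semidefinite cones. We rewrite the constraint accordingly, using new variables. This lowers the total order of the entropy cones. After finitely many steps, each entropy constraint is strictly satisfied at some feasible point.

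*Multipliers.* Let $\mathcal F_j$ be the smallest face of $\mathcal K_j$ containing all feasible values of $G_j$. Some feasible point has $G_j\in\operatorname{ri}\mathcal F_j$ for every $j$. By conic duality, each affine function that is nonnegative on the feasible set can be written as

$$\sum_j\langle b_j,G_j\rangle+b_0,\qquad b_j\in\mathcal F_j^*,\quad b_0\ge0.\tag{2.3}$$

For (DF), the function $2\langle C,\Omega\rangle-2y$ is nonnegative on the feasible set when $\Omega\in\mathcal A$. (For singular $C$, add a small multiple of a feasible point with $C=I$.) Apply (2.3) to it. For each $(C,\beta)\in\mathcal B$, choose a feasible point $(C,y,z)$ with $2y\ge\beta$. Evaluating (2.3) there and adding $2y-\beta$ gives $2\langle C,\Omega\rangle-\beta$.

For (PF), the inequality $f(C)\le\langle C,\Omega\rangle$ extends to $C\succeq0$ by superadditivity. The minimax theorem on the compact set $\{C\succeq0:\langle C,\Omega\rangle=1\}$ then gives a feasible $z=z(\Omega)$ with $\omega(z)\preceq2\Omega$. Write

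$$2\langle C,\Omega\rangle-\beta=\langle C,2\Omega-\omega(z)\rangle+\big(\langle C,\omega(z)\rangle-\beta\big),$$

and apply (2.3) to the second term.

All these choices can be made definably. Faces of positive semidefinite cones give terms (S), as do the scalar remainders and $\langle C,2\Omega-\omega(z)\rangle$. Members of $\mathcal C$ give terms (C). For an entropy cone, Carathéodory's theorem splits $G_j$ into boundedly many generators (2.1), which give terms (S) and (E). The bound on $M$ follows by evaluating (2.3) at a fixed feasible point where the entropy constraints hold strictly. ∎

## 3 Deriving lower bounds

Throughout this section $n\ge3$, and $\sigma\ge2$ is a parameter that will tend to infinity.

### 3.1 A cyclic family of matrices

Let $\mathcal U$ be the group of pairs of lower triangular matrices with unit diagonal. Let $\mathcal T$ be the group of pairs $(t,t^{-1})$ with $t$ positive diagonal. An element $g=(L,L')$ of the group $\mathcal{TU}$ acts on matrices by $g\cdot W=LWL'^T$.

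The matrix $\Omega(g)=L^TL\otimes L'^TL'$ is of the form $A\otimes B$ allowed in (NG). With $w$ the vector of the rows of $W$, and using the Frobenius norm, we have

$$\langle ww^T,\Omega(g)\rangle=\|g\cdot W\|^2,\qquad C\succeq ww^T\ \Rightarrow\ \operatorname{val}(C)\ge n|\det W|^{2/n}.\tag{3.1}$$

The second statement is the arithmetic-geometric mean inequality for the squared singular values of $A^{1/2}WB^{1/2}$.

Let $W_0=\operatorname{diag}(1,\dots,1,(-1)^{n-1}\sigma^n)$, which is fixed by $\mathcal T$. Put

$$\Xi=\{\xi\in\mathbb R^n:\textstyle\prod_i\xi_i=1\},\qquad\Xi_\sigma=\{\xi\in\Xi:|\xi_i|\le\sigma\ \forall i\}.$$

For $\xi\in\Xi$ and $x=\sigma\xi$, define $h(\xi)=(L,L')\in\mathcal U$ by

$$L=I+\sum_{j<n}(-1)^{j-1}x_nx_1\cdots x_{j-1}\,e_ne_j^T,\qquad L'=I+\sum_{j<n}x_j\,e_{j+1}e_j^T.$$

Multiplying out, $h(\xi)\cdot W_0$ has diagonal $(1,\dots,1,0)$, superdiagonal $(x_1,\dots,x_{n-1})$, the entry $x_n$ in position $(n,1)$, and zeros elsewhere. Therefore

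$$\|h(\xi)\cdot W_0\|^2=n-1+\sigma^2\sum_i\xi_i^2.\tag{3.2}$$

We also have $t\,h(\xi)\,t^{-1}=h(t\cdot\xi)$ for $t\in\mathcal T$, where $(t\cdot\xi)_i=\xi_it_i/t_{i+1}$ with cyclic indices. This action is transitive on the positive part of $\Xi$.

On $\Xi$, every polynomial has a unique expression $q=\sum_\mu q_\mu\xi^\mu$ in which each exponent $\mu\in\mathbb N^n$ has a zero component. We call $q_0$ its *constant term*.

**Lemma 3.1** *For each $d$ there is a constant $c_d$, independent of $\sigma$, such that all polynomials $q$ of degree at most $d$ satisfy*
$$|q_\mu|\le c_d\,\sigma^{-|\mu|}\max_{\Xi_\sigma}|q|,\qquad(q^2)_0\ge-c_d\,\sigma^{-n}\max_{\Xi_\sigma}q^2.$$

*Proof.* Choose $i$ with $\mu_i=0$, and substitute $\xi_j=\sigma\eta_j$ for $j\ne i$, with $\eta\in[\frac12,1]^{n-1}$. These points of $\Xi$ lie in $\Xi_\sigma$. We obtain a Laurent polynomial in $\eta$, with support in a fixed finite set, one of whose coefficients is $q_\mu\sigma^{|\mu|}$. Equivalence of norms gives the first inequality.

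The constant term of $q^2$ is $q_0^2$ plus products $q_\mu q_\nu$ in which $\mu+\nu$ is a positive multiple of $(1,\dots,1)$. These have $|\mu|+|\nu|\ge n$, which gives the second inequality after enlarging $c_d$. ∎

### 3.2 Expansions at a generic point

We identify $u\in\mathcal U$ with its $n(n-1)$ entries below the diagonals. The *cube* is the set where these entries lie in $(0,1)$. Put $R=\sigma^{4n}$, and let $\delta_R$ be the automorphism of $\mathcal U$ that multiplies each entry $(i,j)$ by $R^{i-j}$. Our base point is

$$c=c(t,u)=t\,\delta_R(u).$$

Write $p=(t,u)\in\mathbb R^{n^2}_{++}$. We say that a property of $(p,\sigma)$ holds *eventually* if it holds under the quantifiers

$$\exists\epsilon_1>0\ \forall p_1\in(0,\epsilon_1)\ \cdots\ \exists\epsilon_{n^2}>0\ \forall p_{n^2}\in(0,\epsilon_{n^2})\ \ \exists\sigma_0\ \forall\sigma>\sigma_0.$$

By o-minimality, either a definable property or its negation holds eventually. Every bounded definable function therefore has a corresponding iterated limit, which we denote by Lim. In any cell decomposition, exactly one cell contains $(p,\sigma)$ eventually. It has the form

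$$\{p\in O,\ \sigma>\psi(p)\},\qquad O\text{ open},\ \ \psi\text{ continuous}.\tag{3.3}$$

We write $\varphi\lesssim\sigma^a$ if, for each $\eta>0$, we eventually have $|\varphi|\le\sigma^{a+\eta}$. This notation absorbs factors that depend only on $p$. We call $u'$ *close* to $u$ if $\|u'-u\|\le\sigma^{-5}$.

For $\xi\in\Xi_\sigma$, the entries of $h(\xi)$ are at most $\sigma^{2n-2}$ in absolute value. Consequently

$$h(\xi)^{\pm1}c(t,u)=c(t,u'),\qquad u'=\delta_R^{-1}\big(t^{-1}h(\xi)^{\pm1}t\big)\,u,\tag{3.4}$$

where $u'$ is polynomial in $\xi$ and is eventually close to $u$ for all $\xi\in\Xi_\sigma$.

**Lemma 3.2**

*(a) Let $\varphi(t,u,\sigma)\lesssim\sigma^a$ be definable, and fix $d\ge0$. Eventually, its Taylor polynomial of degree $d$ in $u$ has error at most $\sigma^{a+1-5(d+1)}$ at all $u'$ close to $u$.*

*(b) Let $q(u',u)$ depend definably on $u',u,t,\sigma$. Suppose that it has bounded rank as a function of two points of the cube, and that $\sup_{u',u}|q|\lesssim\sigma^a$ for some $a$. Then there is a $d$ such that, eventually, $q(\cdot,u)$ is within $\sigma^{-3}$ of a polynomial of degree at most $d$ at all $u'$ close to $u$.*

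*(c) The limit* Lim *of a bounded definable function of $(c,\sigma)$ does not change when $c$ is replaced by $gc$, where $g\in\mathcal T$ is fixed, or $g=h(\xi)^{\pm1}$ with $\xi$ fixed.*

*Proof.* (a) Fix $\eta>0$ and a coordinate $u_i$. Choose a cell (3.3) on which $\varphi$ is $C^1$, $|\varphi|\le\sigma^{a+\eta/2}$, and the signs of $\partial\varphi/\partial u_i\pm\sigma^{a+\eta}$ are constant. The cell contains a fixed segment in direction $u_i$ for all large $\sigma$. Integration along this segment rules out $|\partial\varphi/\partial u_i|>\sigma^{a+\eta}$.

By induction, all partial derivatives in $u$ are $\lesssim\sigma^a$. For each $p\in O$, the cell contains a fixed ball around $p$ for all large $\sigma$, so Taylor's theorem applies.

(b) For fixed $(t,\sigma)$, the functions $q(\cdot,u)$ form a bounded subset of a space of bounded dimension. Choose among them a basis $q(\cdot,u^j)$ of their span whose determinant, in absolute value, is at least half the supremum. Cramer's rule gives

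$$q(\cdot,u)=\sum_j\gamma_j\,q(\cdot,u^j),\qquad|\gamma_j|\le2.$$

Points $u^j$ with this last property can be selected definably in $(t,\sigma)$. Apply (a) to each $q(\cdot,u^j)$.

(c) Multiplying the components of $t$ by positive constants preserves the meaning of "eventually". In the other case, (3.4) shows that $(t,u',\sigma)$ eventually belongs to any cell that eventually contains $(t,u,\sigma)$. ∎

### 3.3 Estimating the terms of the decomposition

Both theorems will follow from the next statement, in which $\kappa=R^{8n}=\sigma^{32n^2}$.

**Proposition 3.3** *Let $f_\sigma$ be a definable family of formulations of bounded size with the cones of Theorem 1.2(b), each finite and positive for $C\succ0$. Let $\rho=\rho(\sigma)\in[1,\sigma^{1/3}]$ be definable. Assume that $f_\sigma$ is independent of $\sigma$ if cones $\mathcal E_k$ are used, and that $\rho$ is constant if cones from $\mathcal C$ are used. Then the following conditions cannot both hold for all large $\sigma$:*

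*(i) $f_\sigma(C)\ge\operatorname{val}(C)/\rho$ whenever $C$ has condition number at most $\kappa$;*

*(ii) $f_\sigma(C)\le2\rho\langle C,\Omega\rangle$ for all $C\succ0$ and all $\Omega=A\otimes B$ allowed in (NG) with $\operatorname{tr}\Omega\le(\kappa-1)\lambda_{\min}(\Omega)$.*

*Proof.* Suppose that both hold. The estimates below are meant eventually, and the constants in $O(\cdot)$ do not depend on $(p,\sigma)$.

*Step 1: the slack function.* To $g'\in\mathcal{TU}$ we associate the matrix $2\rho\,\Omega(g')$. To $g\in\mathcal{TU}$ we associate the pair

$$\big(ww^T+R^{-4n}I,\ \ n\sigma^2/\rho\big),$$

where $w$ is the vector of the rows of $g^{-1}\cdot W_0$.

For $g=(L,L')=c(t,u)$, the norms of $L\otimes L'$ and its inverse are $\lesssim R^{2n-2}$, uniformly over the cube. Hence $\operatorname{tr}\Omega(g)\lesssim R^{4n-4}$, and both associated matrices have condition number $\lesssim R^{8n-3}$. By (i), (ii) and (3.1), the associated objects lie in $\mathcal A$ and $\mathcal B$.

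Lemma 2.3 now gives nonnegative terms $k_j$ such that

$$\sum_jk_j(g',g)=4\rho\Big(\|g'g^{-1}\cdot W_0\|^2+R^{-4n}\operatorname{tr}\Omega(g')\Big)-\frac{n\sigma^2}{\rho}.\tag{3.5}$$

On the cube, each term is bounded by a fixed power of $\sigma$. For a term $k$, define

$$k^+(\xi)=k\big(h(\xi)c,\,c\big),\qquad k^-(\xi)=k\big(c,\,h(\xi)^{-1}c\big).$$

By (3.2), for either sign and uniformly on $\Xi_\sigma$,

$$\sum_jk_j^\pm(\xi)=4\rho\sigma^2\sum_i\xi_i^2-\frac{n\sigma^2}{\rho}+O(\rho).\tag{3.6}$$

In particular, $0\le k^\pm\le O(\rho\sigma^4)$ on $\Xi_\sigma$.

We claim that each term of type (S) or (E) satisfies, for one of the two signs,

$$k^\pm(\xi)=\sum_l q_l(\xi)^2+O(\rho)\quad\text{uniformly on }\Xi_\sigma.\tag{3.7}$$

Here the $q_l$ are boundedly many polynomials of bounded degree, with coefficients depending on $(p,\sigma)$.

*Step 2: terms (S).* The term $\operatorname{tr}(XY)$ is the sum of the squares of the entries of $X^{1/2}Y^{1/2}$. These entries have bounded rank and are polynomially bounded on the cube. By Lemma 3.2(b) and (3.4), on $\Xi_\sigma$ they are within $\sigma^{-3}$ of polynomials in $\xi$. Since they are $O(\sqrt\rho\,\sigma^2)$ there, (3.7) follows for both signs.

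*Step 3: terms (E).* Choose the sign so that the moving argument $u'$ carries $(\lambda,v)$ and the fixed argument $u$ carries $M$.

Select finitely many values $M_j=(P_j,Q_j,V_j)$ of $M$ that span all its values, and let $\bar M=(\bar P,\bar Q,\bar V)$ be their sum. They do not depend on $\sigma$, because the formulation does not. Each $v^TM_j(\lambda)v$ is bounded by a value of the slack $2\langle C,\Omega\rangle-\beta$ with one argument fixed. So there is an $a>0$ such that, uniformly on the cube,

$$\|M\|\lesssim\sigma^a,\qquad v^T\bar M(\lambda)v\lesssim\sigma^a.$$

Put $\epsilon=\sigma^{-2a-1}$. One of the following three cases holds eventually for $\lambda(u)$. By (3.3), it also holds for $\lambda(u')$ at all $u'$ close to $u$.

*Case $\epsilon\le\lambda\le1/\epsilon$.* Here $\log\lambda\lesssim1$, so Lemma 3.2(a) gives $|\log\lambda(u')-\log\lambda(u)|\le\sigma^{-4}$. Apply Lemma 2.2 to $M$ with $\lambda_0=\lambda(u)$, choosing $F_0,F_1$ definably, and put

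$$q(u',u)=\big(F_0(u)+\lambda(u')F_1(u)\big)\,v(u').$$

Set $q=0$ if $\lambda(u)$ or $\lambda(u')$ lies outside $[\epsilon,1/\epsilon]$. The components of $q$ have bounded rank, and $\|q\|^2\le\epsilon^{-2}k$ on the cube. For $u'$ close to $u$, we have $\|q\|^2=(1+O(\sigma^{-4}))\,k$, so $\|q\|^2=k+O(\rho)$ on $\Xi_\sigma$. The argument of Step 2 now gives (3.7).

*Case $\lambda<\epsilon$.* Let $N=\bigcap_j(\ker P_j\cap\ker V_j)$, and let $v_1$ be the component of $v$ orthogonal to $N$. Suppose that $\bar Vy=0$ and $y^T\bar Py\le0$. Then every $V_jy$ vanishes, and letting $\lambda\to0$ shows that every $y^TP_jy$ vanishes too. Moreover

$$\|M_j(\lambda)y\|^2\le\|M_j(\lambda)\|\;y^TM_j(\lambda)y=O(\lambda|\log\lambda|),$$

so $P_jy=0$ and $y\in N$. Thus $\bar P$ is positive definite on $\ker\bar V\cap N^\perp$. By Finsler's lemma, $\bar P+\tau\bar V$ is positive definite on $N^\perp$ for large $\tau$. It follows that $\|v_1\|^2\lesssim\sigma^a$. Now

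$$v^TM(\lambda)v=v_1^TM(\epsilon)v_1+\log(\epsilon/\lambda)\,v_1^TVv_1+\lambda\,v^TQv-\epsilon\,v_1^TQv_1.$$

The last term is $\lesssim\sigma^{-1}$ uniformly. The other three, set to zero where $\lambda\ge\epsilon$, have the form (S), and Step 2 applies to them.

*Case $\lambda>1/\epsilon$.* Let $v_1$ now be the component of $v$ orthogonal to $\ker\bar Q$. Letting $\lambda\to\infty$ shows that all $Q_j$ and $V_j$ vanish on $\ker\bar Q$. Hence

$$v^T\bar M(\lambda)v\ \ge\ v^T\big(\bar M(\lambda)-\bar M(1)\big)v\ \ge\ \gamma\lambda\|v_1\|^2$$

for a constant $\gamma>0$ and all large $\lambda$. In the identity

$$v^TM(\lambda)v=v^TM(1)v+(\lambda-1)\,v^TQv-(\log\lambda)\,v_1^TVv_1,$$

the last term is therefore $\lesssim\sigma^{-1}$. The other two are handled as in the previous case. This proves the claim (3.7).

*Step 4: terms (C).* Here $\rho$ is constant. By Lemma 3.2(b), $k^+$ is within $\sigma^{-3}$ of a polynomial of bounded degree on $\Xi_\sigma$. Hence

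$$\varphi(\xi)=\operatorname{Lim}\ \sigma^{-2}k^+(\xi)$$

is a polynomial on $\Xi$, and $0\le\varphi\le4\rho\sum_i\xi_i^2$ by (3.6). The first inequality of Lemma 3.1, with $\sigma\to\infty$, shows that $\varphi_\mu=0$ for $|\mu|>2$.

Next we show that $\varphi$ has at most $n$ monomials. Let $\mathbf 1=(1,\dots,1)$ and $h=h(\mathbf 1)$. Since $\mathcal T$ fixes $W_0$, we have $k(g',tg)=k(g',g)$ for $t\in\mathcal T$. For fixed $t',t''\in\mathcal T$, Lemma 3.2(c) gives

$$\varphi(t't''\cdot\mathbf 1)=\operatorname{Lim}\ \sigma^{-2}k(t't''hc,\ c)=\operatorname{Lim}\ \sigma^{-2}k\big(t'c,\ (t''h)^{-1}c\big).$$

The first equality uses the substitution $c\mapsto t't''c$, and the second uses $c\mapsto(t''h)^{-1}c$. As a function of $(t',t'')$, the right-hand side has rank at most $n$, because its minors of order $n+1$ vanish. Distinct monomials are distinct characters of $\mathcal T$, so the rank of the left-hand side is the number of monomials of $\varphi$.

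We deduce that $\varphi_0\ge0$. Averaging over the sign changes that preserve $\Xi$ gives

$$\varphi_0+\sum_i\varphi_{2e_i}\xi_i^2\ge0\quad\text{on }\Xi.$$

If $\varphi_0\ne0$, then some $\varphi_{2e_i}$ vanishes, and we let all the other $\xi_j$ tend to zero.

*Step 5: the contradiction.* By interpolation, there is a fixed linear combination $\Lambda$ of evaluations at points of $\Xi$ that returns the constant term of every polynomial up to a prescribed degree. Take this degree at least two, and large enough for all the polynomials $q_l^2$ and $\varphi$ above.

At each evaluation point, $k^+(\xi)\lesssim\sigma^3$. Moreover, $k^-(\xi)$ is obtained from $k^+(\xi)$ by replacing $c$ with $h(\xi)^{-1}c$. Lemma 3.2(a) with $d=0$ therefore gives $\Lambda k^+=\Lambda k^-+O(\sigma^{-1})$.

For terms (S) and (E), relation (3.7) and Lemma 3.1 give

$$\Lambda k^+\ge-O(\rho\sigma^{4-n})-O(\rho)\ge-O(\rho\sigma).$$

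For terms (C), Step 4 gives $\operatorname{Lim}\sigma^{-2}\Lambda k^+=\varphi_0\ge0$. Since $\rho^2\le\sigma^{2/3}$, the sum $\rho\sigma^{-2}\sum_j\Lambda k_j^+$ is eventually at least $-1$. But (3.6) shows that this sum equals $-n+O(\rho^2\sigma^{-2})$, a contradiction. ∎

### 3.4 Proofs of the two theorems

For $C\succ0$ and $\kappa>1$, put $C^\kappa=C+\frac{\operatorname{tr}C}{\kappa-1}I$. This matrix has condition number at most $\kappa$. For $\Omega$ as in (ii), it satisfies

$$\operatorname{val}(C)\le\operatorname{val}(C^\kappa)\le\langle C^\kappa,\Omega\rangle\le2\langle C,\Omega\rangle.\tag{3.8}$$

*Proof of Theorems 1.1 and 1.2(b).* The function $\rho_f$ is nondecreasing, so we may assume that it is always finite. Then $f$ is finite and positive for $C\succ0$. It is also superadditive, so $f(C)\le f(C^\kappa)$. By (3.8), the inequality $\rho_f(\kappa)\le\rho$ implies (i) and (ii) for $f_\sigma=f$.

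If Theorem 1.1 failed, definability of $\rho_f$ would give $\rho_f(\kappa)<\kappa^{1/(96n^2)}=\sigma^{1/3}$ for all large $\sigma$. This contradicts Proposition 3.3 with $\rho=\sigma^{1/3}$. If Theorem 1.2(b) failed, we would reach the same contradiction with a constant $\rho$. ∎

*Proof of Theorem 1.2(a).* The formulations in question form a definable family, and the infimum of their ratios is nondecreasing in $\kappa$. Suppose that it stays below a constant $\rho$. For each $\sigma$, choose definably a member $f$ with $\rho_f(\kappa)\le\rho$, and put $f_\sigma(C)=f(C^\kappa)$. This is a formulation with the same cones and the same size. By (3.8), it is finite and positive and satisfies (i) and (ii), contradicting Proposition 3.3.

Finally, concave functions that converge pointwise to a finite function on an open convex set converge uniformly on its compact subsets. By homogeneity, a sequence converging pointwise to val would have ratios tending to $1$ for every $\kappa$, which we have just excluded. ∎

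## 4 Concluding remarks

In the commutative case, a formulation of fixed size reaches any accuracy when one exponent is allowed to grow. From order three on, this is impossible for operator scaling, and adding matrix logarithms does not produce a finite formulation with bounded ratio. The same conclusions hold for complex Hermitian data, by restriction to real $C$: the proofs use only (3.1), (3.8) and the positivity of val.

Our bounds are asymptotic in the condition number. For fixed $\kappa$, a sufficiently fine finite set of pairs $(A,B)$ gives a linear formulation with ratio arbitrarily close to $1$. Theorem 1.2(a) shows that the required size tends to infinity with $\kappa$, but it gives no rate. Some restriction on how $C$ enters is also necessary, since otherwise $\operatorname{val}(C)$ itself could serve as a coefficient.

Besides this rate, two questions remain open. The first is whether Theorem 1.2(a) extends to sequences that use the cones $\mathcal E_k$ with $k\ge2$, since Step 3 needs the formulation to be fixed. The second is whether general hyperbolicity cones can do better than positive semidefinite ones.

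## References

[AGL+18] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, and A. Wigderson, *Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing*, Proceedings of STOC, 2018.

[Ave19] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry **3** (2019), 128–151.

[BFG+19] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, *Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes*, arXiv:1910.12375, 2019.

[BN01] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001.

[DPZ67] R. J. Duffin, E. L. Peterson, and C. Zener, *Geometric programming*, John Wiley & Sons, New York, 1967.

[Dri98] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, 1998.

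[Faw21] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension 3×2*, Communications in Mathematical Physics **386** (2021), 1319–1335.

[FSP19] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Foundations of Computational Mathematics **19** (2019), 259–296.

[Gli00] F. Glineur, *Approximating geometric optimization with $l_p$-norm optimization*, IMAGE Technical Report 0008, Faculté Polytechnique de Mons, 2000.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.

[Gur04] L. Gurvits, *Classical complexity and quantum entanglement*, Journal of Computer and System Sciences **69** (2004), 448–484.

[Mot67] T. S. Motzkin, *The arithmetic-geometric inequality*, Inequalities (O. Shisha, ed.), Academic Press, 1967, pp. 205–224.

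[Sch18] C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 26–44.

[Uhl00] A. Uhlmann, *Fidelity and concurrence of conjugated states*, Physical Review A **62** (2000), 032307.

[Wil96] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, Journal of the American Mathematical Society **9** (1996), 1051–1094.
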